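\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\diag}{diag}
\newcommand{\LS}{\mathcal{L}_{\rm S}}
\newcommand{\JS}{\mathcal{J}_{\rm S}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Consistency of Self-Adaptive Weighted Auxiliary Variables\\ Using a Single Scalar Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liu, Gu and Ng that the mean squared loss of a physics-informed neural network is bounded by a multiple of their self-adaptive weighted penalty loss. The idea is to merge the errors in the value and in the Jacobian of a layer into one number, which obeys the same recursion as the error of an ordinary network. The proof yields the best possible constant. It also shows that the originally stated constant lacks one term, which matters only in a restricted range of parameters. We recover the stated bound for all parameter values at which it is true, and we give an example in which the missing term is needed.
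\end{abstract}

\section{Introduction}

Many tasks in deep learning lead to a problem of the form
\begin{equation}\label{eq:ls}
\min_\phi\frac1N\sum_{n=1}^N|\phi(x_n)-y_n|^2,
\end{equation}
where $\phi$ is a fully-connected neural network (FNN) or a physics-informed neural network (PINN) \cite{Raissi}. The nesting of the layers makes \eqref{eq:ls} hard to optimize. Carreira-Perpi\~n\'an and Wang \cite{CPW} remove the nesting by giving each layer an auxiliary variable and penalizing the mismatch between consecutive layers. With fixed penalty weights, however, a small penalty loss need not give a small value in \eqref{eq:ls}.

Liu, Gu and Ng \cite{LGN} resolve this with a self-adaptive weighted penalty model (SAPM). For depth $L$ and dimension $d$, they bound the mean squared loss by the SAPM loss, with a factor of order $L$ for FNNs \cite[Theorem 1]{LGN} and of order $dL^2$ for PINNs \cite[Theorem 3]{LGN}, up to constants depending on the activation. The PINN bound is their main theorem, and it uses the FNN bound for its boundary term. Later papers treat second-order equations with three-layer networks \cite{LG} and the cross-entropy loss \cite{LNG}. Related layerwise perturbation bounds for Jacobians appear in generalization theory \cite{NK,WM}.

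The only proof of the PINN bound known to us is the original one. It expands the error of each partial derivative through all the layers. Every step of that expansion produces an error of a layer value, which is expanded through the earlier layers in turn. The resulting double sum is then reordered to match the penalty terms.

This work replaces both expansions and the double sum by one scalar recursion. We measure the error at layer $l$ by
\[
E_l=(\text{error of the Jacobian})+t_l\cdot(\text{error of the value}),
\]
where $t_l$ decreases to zero along the network. Each decrease of $t_l$ pays exactly for the effect of the value error on the next Jacobian. The coupling therefore cancels, and the PINN is handled like an FNN.

The elementary one-layer inequalities below are also used in \cite{LGN}, and the FNN argument is theirs in compact form. Summing propagated local errors is the classical technique for one-step methods \cite[Section II.3]{HNW}. Absorbing a triangular coupling into a weighted norm is familiar from matrix analysis \cite[Section 5.6]{HJ} and from Lyapunov norms in dynamics \cite{KH}. What is new, to our knowledge, is the choice of $E_l$ and the exact constant it gives. No outside result is needed in the proofs.

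\subsection{Contributions}
\begin{itemize}
\item We prove the PINN bound by a single recursion, under the hypotheses of \cite{LGN} and for the same loss (Theorem \ref{thm:pinn}).
\item We deduce the bound in its original form (Corollary \ref{cor}). In general, one entry must be added to the maximum that defines the constant in the arXiv text of \cite{LGN}. Without it, the statement is false for some activations (Section \ref{sec:counter}). The activations $\sin$, $\tanh$, logistic and softplus need no correction.
\item We show that our constant is optimal for every choice of the parameters (Theorem \ref{thm:sharp}). Hence Theorem \ref{thm:pinn} implies the original statement for all parameter values at which that statement holds.
\end{itemize}
Table \ref{tab} compares the constants in the normalized case.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Model & Constant in \cite{LGN} & Constant here & Result\\
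\midrule
SAPM-FNN & $L$ & $L$ & Theorem \ref{thm:fnn}\\
SAPM-PINN & $dL(L+1)$ & $1+dL(L+1)/2$ & Theorem \ref{thm:pinn}\\
\bottomrule
\end{tabular}
\caption{\em Consistency constants when all bounds and fixed weights equal one.}\label{tab}
\end{table}

\subsection{Organization}
Section \ref{sec:fnn} introduces the scalar recursion and treats FNNs. Section \ref{sec:pinn} proves the main theorem and compares it with the original statement. Section \ref{sec:ex}, on which that proof does not depend, contains the counterexample and the extremal examples. Section \ref{sec:con} concludes.

\section{Fully-connected Neural Networks}\label{sec:fnn}
We begin with FNNs, which supply the boundary part of the PINN loss. Throughout, $\|\cdot\|$ is the Frobenius norm, which for vectors is the Euclidean norm. Every loss is built from averages over samples. We therefore write formulas for one sample $(x,y)$ and denote the average over the relevant dataset by $\langle\cdot\rangle$.

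\subsection{Least Squares Problems}
Let $L\ge2$. Take matrices $W_1\in\R^{M\times d}$, $W_2,\dots,W_{L-1}\in\R^{M\times M}$, $W_L\in\R^{1\times M}$, biases $b_l$ of matching sizes, and an activation $\sigma$ acting entrywise. The layers are the maps
\[
F_1(x)=W_1x+b_1,\qquad F_l(a)=W_l\sigma(a)+b_l\quad(2\le l\le L).
\]
Set $z_0=x$ and $z_l=F_l(z_{l-1})$. The network is $\psi(x)=z_L$, and its mean squared loss is $\mathcal L=\langle|z_L-y|^2\rangle$.

\subsection{Self-adaptive Weighted Auxiliary Variables}
Each sample carries free variables $a_1,\dots,a_{L-1}\in\R^M$. With $a_0=x$ and $a_L=y$, define
\begin{equation}\label{eq:r}
r_l=F_l(a_{l-1})-a_l,\qquad \omega_l=\prod_{j=l+1}^L\|W_j\|^2\qquad(1\le l\le L),
\end{equation}
so that $\omega_L=1$. For fixed weights $\beta_1,\dots,\beta_{L-1}>0$ and $\beta_L=1$, the SAPM-FNN loss of \cite{LGN} is
\[
\LS=\Big\langle\sum_{l=1}^L\beta_l\omega_l\|r_l\|^2\Big\rangle .
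\]

We use one fact about real sequences. If $B>0$, $E_1=\rho_1$ and $E_l\le B\|W_l\|E_{l-1}+\rho_l$ for $2\le l\le L$, then
\begin{equation}\label{eq:tel}
E_L\le\sum_{l=1}^LB^{L-l}\sqrt{\omega_l}\,\rho_l .
\end{equation}
Indeed, multiply the $l$-th relation by $B^{L-l}\sqrt{\omega_l}$ and add. The sum telescopes because $\sqrt{\omega_l}\,\|W_l\|=\sqrt{\omega_{l-1}}$.

\begin{theorem}\label{thm:fnn}
Let $\sigma$ be $B$-Lipschitz, with $B>0$. For all network parameters and auxiliary variables,
\[
\mathcal L\le\Big(1+\sum_{l=1}^{L-1}\frac{B^{2(L-l)}}{\beta_l}\Big)\LS .
\]
\end{theorem}

\begin{proof}
We have $z_l-a_l=F_l(z_{l-1})-F_l(a_{l-1})+r_l$. Thus $z_1-a_1=r_1$ and
\begin{equation}\label{eq:value}
\|z_l-a_l\|\le B\|W_l\|\,\|z_{l-1}-a_{l-1}\|+\|r_l\|\qquad(2\le l\le L).
\end{equation}
By \eqref{eq:tel}, $|z_L-y|\le\sum_{l=1}^LB^{L-l}\sqrt{\omega_l}\,\|r_l\|$. Apply the Cauchy--Schwarz inequality and average.
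\end{proof}

The constant is at most $L\max\{1,B^{2L-2}\}\max_l\{1,\beta_l^{-1}\}$, which is the one in \cite[Theorem 1]{LGN}.

\section{Physics-informed Neural Networks}\label{sec:pinn}
We now show that \eqref{eq:tel} also controls the derivatives of the network.

\subsection{Least Squares Models for First-Order Linear Equations}
Consider the equation $c\cdot\nabla u=f$ in a domain of $\R^d$, with $u=g$ on part of the boundary. Interior samples have labels $y=f(x)$, and boundary samples have labels $y=g(x)$. Write $\Sigma(a)=\diag(\sigma'(a))$. By the chain rule, the Jacobians $G_l=\partial z_l/\partial x$ satisfy
\[
G_1=W_1,\qquad G_l=W_l\Sigma(z_{l-1})G_{l-1}\quad(2\le l\le L).
\]
With $c=c(x)$ as a column vector, $c\cdot\nabla\psi=G_Lc$. The PINN loss is
\[
\mathcal J=\mathcal J^{(1)}+\mu\mathcal J^{(2)},\qquad \mathcal J^{(1)}=\big\langle|G_Lc-y|^2\big\rangle .
\]
Here $\mu>0$, the average is over the interior samples, and $\mathcal J^{(2)}$ is the loss $\mathcal L$ of the boundary samples.

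\subsection{Self-adaptive Weighted Auxiliary Variables}
Each interior sample carries free vectors $a_1,\dots,a_{L-1}$ and free matrices $D_1,\dots,D_L$, where $D_l$ has the size of $G_l$. Keep the notation \eqref{eq:r}, and put
\[
S_1=W_1-D_1,\qquad S_l=W_l\Sigma(a_{l-1})D_{l-1}-D_l\quad(2\le l\le L),\qquad
\Omega_l=\Big(\sum_{j=l}^{L-1}\|D_j\|^2\Big)^{1/2}.
\]
The SAPM-PINN loss is $\JS=\JS^{(1)}+\mu\JS^{(2)}$, where
\begin{equation}\label{eq:JS}
\JS^{(1)}=\Big\langle|D_Lc-y|^2+\sum_{l=1}^L\alpha_l^{(1)}\omega_l\|S_l\|^2+\sum_{l=1}^{L-1}\beta_l^{(1)}\omega_l\Omega_l^2\|r_l\|^2\Big\rangle
\end{equation}
and $\JS^{(2)}$ is the loss $\LS$ of the boundary samples with $\beta_l=\beta_l^{(2)}$. All the fixed weights $\alpha_l^{(1)},\beta_l^{(1)},\beta_l^{(2)}$ are positive. This is exactly the loss of \cite{LGN}: at the $n$-th sample, the $i$-th column of $D_l$ is their $d_{l,i}[n]$, and our $\Omega_l$ is the $n$-th diagonal entry of their matrix $\Omega_l$.

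The main theorem is as follows.

\begin{theorem}\label{thm:pinn}
Let $\sigma$ be $C_\sigma$-Lipschitz, let $\sigma'$ be $C_{\sigma'}$-Lipschitz, and let $|\sigma'|\le B_{\sigma'}$ and $|c_i|\le B_c$ for $1\le i\le d$, where the four constants are positive. Put $B=\min\{B_{\sigma'},C_\sigma\}$ and
\[
\Lambda_1=1+dB_c^2\Bigg(\sum_{l=1}^L\frac{B^{2(L-l)}}{\alpha_l^{(1)}}+C_{\sigma'}^2\sum_{l=1}^{L-1}\frac{(L-l)B^{2(L-l-1)}}{\beta_l^{(1)}}\Bigg),\qquad
\Lambda_2=1+\sum_{l=1}^{L-1}\frac{B^{2(L-l)}}{\beta_l^{(2)}}.
\]
For all network parameters and auxiliary variables,
\begin{equation}\label{eq:main}
\mathcal J\le\max\{\Lambda_1,\Lambda_2\}\,\JS .
\end{equation}
\end{theorem}

\begin{proof}
The least Lipschitz constant of $\sigma$ is $\sup|\sigma'|$, so $\sigma$ is $B$-Lipschitz and $|\sigma'|\le B$. Theorem \ref{thm:fnn} gives $\mathcal J^{(2)}\le\Lambda_2\JS^{(2)}$. For an interior sample, define
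\[
t_l=\frac{C_{\sigma'}}{B}\sum_{j=l}^{L-1}\|D_j\|,\qquad
E_l=\|G_l-D_l\|+t_l\|z_l-a_l\|,\qquad
\rho_l=\|S_l\|+t_l\|r_l\| .
\]
Then $E_1=\rho_1$. For $l\ge2$, the identity $\Sigma(z)G-\Sigma(a)D=\Sigma(z)(G-D)+(\Sigma(z)-\Sigma(a))D$ gives
\[
\|G_l-D_l\|\le\|W_l\|\big(B\|G_{l-1}-D_{l-1}\|+C_{\sigma'}\|D_{l-1}\|\,\|z_{l-1}-a_{l-1}\|\big)+\|S_l\| .
\]
Add $t_l$ times \eqref{eq:value}. Since $C_{\sigma'}\|D_{l-1}\|+Bt_l=Bt_{l-1}$, the result is
\[
E_l\le B\|W_l\|E_{l-1}+\rho_l ,
\]
so \eqref{eq:tel} holds. Now $|G_Lc-y|\le|D_Lc-y|+\sqrt d\,B_cE_L$, and $t_l\le(C_{\sigma'}/B)\sqrt{L-l}\;\Omega_l$ by the Cauchy--Schwarz inequality. Therefore
\[
|G_Lc-y|\le|D_Lc-y|+\sqrt d\,B_c\sum_{l=1}^LB^{L-l}\sqrt{\omega_l}\Big(\|S_l\|+\frac{C_{\sigma'}}{B}\sqrt{L-l}\;\Omega_l\|r_l\|\Big).
\]
The right side is a linear combination of the square roots of the $2L$ terms in \eqref{eq:JS}, and the squares of its coefficients sum to $\Lambda_1$. Applying the Cauchy--Schwarz inequality and averaging gives $\mathcal J^{(1)}\le\Lambda_1\JS^{(1)}$, which proves \eqref{eq:main}.
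\end{proof}

\subsection{Comparison with the Original Statement}
Under the same hypotheses, \cite[Theorem 3]{LGN} states that
\begin{equation}\label{eq:orig}
\mathcal J\le\widetilde C\,dL(L+1)\,\JS,\qquad
\widetilde C=\max\big\{m_1C,\ m_2\max\{1,C_\sigma^{2L-2}\}\big\},
\end{equation}
where $m_1=\max_l\{1,1/\alpha_l^{(1)},1/\beta_l^{(1)}\}$, $m_2=\max_l\{1,1/\beta_l^{(2)}\}$ and
\[
C=\max\Big\{1,\ B_c^2,\ B_c^2B_{\sigma'}^{2L-2},\ B_c^2C_{\sigma'}^2\max\{B_{\sigma'}^{2L-4},C_\sigma^{2L-4}\},\ B_c^2C_{\sigma'}^2\max\{B_{\sigma'}^{2L-6},C_\sigma^{2L-6}\}\Big\}.
\]
The entry missing from $C$ is $B_c^2C_{\sigma'}^2$. Including it changes $\widetilde C$ to $\widehat C=\max\{\widetilde C,\,m_1B_c^2C_{\sigma'}^2\}$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:pinn},
\[
\mathcal J\le\widehat C\Big(1+\frac{dL(L+1)}2\Big)\JS\le\widehat C\,dL(L+1)\,\JS .
\]
If $L\le3$, or $C_{\sigma'}\le1$, or $\max\{B_{\sigma'},C_\sigma\}\ge1$, then $\widehat C=\widetilde C$, so \eqref{eq:orig} holds as stated.
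\end{corollary}

\begin{proof}
For $0\le k\le n$ we have $B^k\le\max\{1,B^n\}$. Hence
\[
\Lambda_2\le\widehat CL,\qquad
\Lambda_1\le1+d\widehat C\Big(L+\sum_{l=1}^{L-1}(L-l)\Big)=1+\widehat C\,\frac{dL(L+1)}2 .
\]
As $\widehat C\ge1$, the first claim follows. In each of the three listed cases, one of the entries of $C$ is already at least $B_c^2C_{\sigma'}^2$.
\end{proof}

For $\sin$, $\tanh$, the logistic function and softplus, one may take $C_{\sigma'}=1$. In particular, the correction affects neither the $O(dL^2)$ estimate nor the experiments in \cite{LGN}.

\section{Examples}\label{sec:ex}
This section shows that \eqref{eq:orig} does need a correction and that \eqref{eq:main} cannot be improved. Every example has $M=1$, zero biases, one interior sample and one boundary sample. One sample, called \emph{active}, lies at $x=0$. At the other sample the auxiliary variables equal the true layer values and Jacobians, and the label is chosen to fit the network exactly. That sample contributes zero to both losses.

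\subsection{A Counterexample to the Uncorrected Constant}\label{sec:counter}
Let $L=4$, $d=1$, $c=B_c=1$, and let all fixed weights be $1$. Take
\[
\sigma(z)=10^{-3}\sin(100z),\qquad B_{\sigma'}=C_\sigma=1/10,\qquad C_{\sigma'}=10 .
\]
Then $\widetilde C=1$, and \eqref{eq:orig} reads $\mathcal J\le20\,\JS$.

Let the interior sample be active, with $y=0$. Choose $W_1=1$ and $W_2=W_3=W_4=10$. Then $z_l=0$ and $G_l=1$ for every $l$, so $\mathcal J=1$. Next choose
\[
a_1=a_2=0,\qquad a_3=\pi/200,\qquad D_1=D_2=D_3=1,\qquad D_4=0 .
\]
Since $\sigma'(a_3)=0$, every $S_l$ vanishes, as do $r_1$, $r_2$ and $D_4c-y$. Thus
\[
\JS=\omega_3\Omega_3^2r_3^2=\frac{\pi^2}{400},\qquad 20\,\JS=\frac{\pi^2}{20}<1=\mathcal J .
\]
In the original proof, the residual $r_{L-1}$ of the last hidden layer has the coefficient $B_cC_{\sigma'}$. This coefficient is left out when the maximum $C$ is formed.

\subsection{Extremal Examples}

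\begin{theorem}\label{thm:sharp}
Fix $L\ge2$, $d\ge1$, and any positive values of $\mu$, $C_\sigma$, $C_{\sigma'}$, $B_{\sigma'}$, $B_c$ and the fixed weights. Then $\max\{\Lambda_1,\Lambda_2\}$ is the least constant for which \eqref{eq:main} holds for all activations, coefficients, data, networks and auxiliary variables allowed in Theorem \ref{thm:pinn}.
\end{theorem}

\begin{proof}
Let $v=d^{-1/2}(1,\dots,1)$, $W_1=v$ and $W_2=\dots=W_L=1/B$. Then $\omega_l=B^{-2(L-l)}$. Note that the residuals can be prescribed freely, by choosing the auxiliary variables one layer at a time.

First let the boundary sample be active, and take $\sigma(z)=Bz$. Then $F_l$ is the identity for $l\ge2$. Choose $a_1,\dots,a_{L-1}$ and $a_L=y$ so that $r_l=1/(\beta_l^{(2)}\omega_l)$, where $\beta_L^{(2)}=1$. This gives $z_L-y=\sum_lr_l=\Lambda_2$ and $\JS^{(2)}=\Lambda_2$. Hence $\mathcal J/\JS=\Lambda_2$.

Next let the interior sample be active. Take $c=B_c(1,\dots,1)^\top$ and the admissible activation
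\[
\sigma(z)=\int_0^z\max\{B-C_{\sigma'}|s|,0\}\,ds .
\]
Then $z_l=0$ and $G_l=v$ for every $l$. Put
\[
\gamma=vc=\sqrt d\,B_c,\qquad \kappa=\frac{C_{\sigma'}}B,\qquad
p_l=\frac{\gamma\kappa}{\beta_l^{(1)}\omega_l},\qquad q_l=\frac{\gamma}{\alpha_l^{(1)}\omega_l}.
\]
For small $\varepsilon>0$, prescribe $r_l=\varepsilon p_l$ for $l<L$ and $S_l=\varepsilon q_lv$ for $l\le L$, and set $y=D_Lc-\varepsilon$. Since $F_l(a)=a+O(a^2)$ for $l\ge2$, we have
\[
a_l=-\varepsilon(p_1+\dots+p_l)+O(\varepsilon^2)\qquad(1\le l<L).
\]
Moreover, $D_1=v-\varepsilon q_1v$ and $D_l=(1-\kappa|a_{l-1}|)D_{l-1}-\varepsilon q_lv$ for $l\ge2$. It follows that $\Omega_l^2=L-l+O(\varepsilon)$ and
\[
G_L-D_L=\varepsilon\Big(\sum_{l=1}^Lq_l+\kappa\sum_{l=1}^{L-1}(L-l)p_l\Big)v+O(\varepsilon^2).
\]
Substituting the values of $p_l$ and $q_l$ here and in \eqref{eq:JS} gives
\[
G_Lc-y=\varepsilon\Lambda_1+O(\varepsilon^2),\qquad \JS=\varepsilon^2\Lambda_1+O(\varepsilon^3).
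\]
Hence $\mathcal J/\JS\to\Lambda_1$ as $\varepsilon\to0$.
\end{proof}

Consequently, for given values of the parameters in Theorem \ref{thm:sharp}, the original statement \eqref{eq:orig} is true if and only if $\max\{\Lambda_1,\Lambda_2\}\le\widetilde C\,dL(L+1)$. Whenever it is true, it follows from Theorem \ref{thm:pinn}.

\section{Conclusion}\label{sec:con}
The consistency of SAPM for FNNs and for first-order PINNs comes from the same scalar recursion. For PINNs, one adds to the Jacobian error the value error, weighted by the tail sum of the norms of the auxiliary Jacobians. This removes the nested expansions of the original proof. It also gives the exact worst-case constant, which shows that the orders $L$ and $dL^2$ found in \cite{LGN} cannot be lowered.

Higher derivatives of a network satisfy triangular recursions as well. It would be natural to try a similar weighted error on the second-order models of \cite{LG} at arbitrary depth.

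\begin{thebibliography}{10}

\bibitem{Raissi}
Raissi, M., Perdikaris, P., Karniadakis, G.E.: Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. J. Comput. Phys. \textbf{378}, 686--707 (2019)

\bibitem{CPW}
Carreira-Perpi\~n\'an, M.\'A., Wang, W.: Distributed optimization of deeply nested systems. In: Proceedings of the 17th International Conference on Artificial Intelligence and Statistics, pp. 10--19 (2014)

\bibitem{LGN}
Liu, Y., Gu, Y., Ng, M.K.: Deep learning optimization using self-adaptive weighted auxiliary variables. arXiv:2504.21501 (2025)

\bibitem{LG}
Liu, Y., Gu, Y.: Layer separation deep learning model with auxiliary variables for partial differential equations. arXiv:2507.12766 (2025)

\bibitem{LNG}
Liu, Y., Ng, M.K., Gu, Y.: A layer separation optimization framework for cross-entropy training in deep learning. arXiv:2604.23225 (2026)

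\bibitem{NK}
Nagarajan, V., Kolter, J.Z.: Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. arXiv:1905.13344 (2019)

\bibitem{WM}
Wei, C., Ma, T.: Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284 (2019)

\bibitem{HNW}
Hairer, E., N{\o}rsett, S.P., Wanner, G.: Solving Ordinary Differential Equations I: Nonstiff Problems, 2nd edn. Springer (1993)

\bibitem{HJ}
Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)

\bibitem{KH}
Katok, A., Hasselblatt, B.: Introduction to the Modern Theory of Dynamical Systems. Cambridge University Press (1995)

\end{thebibliography}

\end{document}
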